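# On the bias corrected K-fold with stable learners: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main result of Aghbalou, Portier and Sabourin (2023), an exponential error bound for the bias corrected K-fold risk estimate of a uniformly stable algorithm. The original proof splits the error into three deviations, each controlled by McDiarmid's inequality. We write the error as a single centered average and bound its moment generating function directly, using only the inequalities of Cauchy–Schwarz and Markov. The resulting bound implies the original one, constants included, with failure probability $2\delta$ instead of $6\delta$. It also vanishes as soon as the stability constants do.

## 1 INTRODUCTION

Cross-validation (CV) estimates the risk of a learning algorithm by testing it on observations withheld from training (Stone, 1974). In the K-fold scheme each predictor sees only a fraction $1-1/K$ of the sample. This creates a bias, for which Burman (1989) proposed an additive correction. Aghbalou, Portier and Sabourin (2023), henceforth APS, study both estimates under the uniform stability condition of Bousquet and Elisseeff (2002). Their main result, Theorem 5.1, is an exponential error bound for the corrected estimate.

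The proof in APS treats separately the validation errors, the training errors of the $K$ fold predictors, and the training error on the full sample. It uses a counting lemma for the folds, two bounded differences lemmas, McDiarmid's inequality, an expectation identity of Bousquet and Elisseeff, and a union bound over the three deviations. We address the following question:

- Can the error be controlled in one piece, from first principles, with no loss in the constants?

**Related Work on Concentration for Stable Learners.** We know of no other proof of the theorem of APS. For the uncorrected K-fold, see Abou-Moustafa and Szepesvári (2017) and the survey by Lei (2025).

The closest argument to ours is that of Feldman and Vondrák (2018). They bound the generalization gap of a $\gamma$-stable algorithm by $O(\sqrt{(\gamma+1/n)\log(1/\delta)})$. Our bound has this shape and rests on the same principle: reweighting the sample by an exponential of the error hardly changes the law of any single observation. Following Bassily et al. (2016), they implement it with many independent datasets and a differentially private selection among them.

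We use instead a differential inequality for the moment generating function, as in Chatterjee (2007). It comes from a variant of the usual proof of Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2). Detaching the $i$-th summand from the $i$-th observation is also a standard step (Bousquet and Elisseeff, 2002; Bousquet et al., 2020). For the generalization gap, longer arguments give a better dependence on $\gamma$ (Feldman and Vondrák, 2019; Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026). None of these results is used below.

**Contributions and Outline.** Section 2 fixes the setting. The contributions are as follows.

1. We prove a stronger form of Theorem 5.1 of APS (Section 3). The whole argument consists of Lemma A.1 and Appendix B.1. The model selection guarantee of APS follows (Section 5).
2. The proof in APS tacitly compares the stability constants at two sample sizes. Our bound needs no comparison, and it implies theirs under a weaker one than they use. Section 4 shows that their formula is false if no comparison is assumed.

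## 2 BACKGROUND, NOTATIONS AND ASSUMPTIONS

### 2.1 Notations

Let $O_1,\dots,O_n$ be independent observations with common law $P$ on a space $\mathcal Z$, and let $[n]=\{1,\dots,n\}$. For $T\subset[n]$, a deterministic algorithm $\mathcal A$ trained on $(O_i)_{i\in T}$ returns a predictor $\mathcal A(T)$. Given a loss $\ell$, write
$$f_T(o)=\ell(\mathcal A(T),o),\qquad o\in\mathcal Z .$$
All maps are assumed measurable. We write $Pf=\int f(o)\,P(do)$, the sample being held fixed. The risk, and the empirical risk on $V\subset[n]$, are
$$\mathcal R[\mathcal A(T)]=Pf_T,\qquad \widehat{\mathcal R}[\mathcal A(T),V]=\frac1{|V|}\sum_{i\in V}f_T(O_i).$$

The folds $V_1,\dots,V_K$, with $K\ge2$, partition $[n]$ into sets of size $n/K$. The training sets $T_j=[n]\setminus V_j$ have size $n_T=n(K-1)/K\ge n/2$.

### 2.2 Algorithmic Stability

**Assumption 1 (Stable algorithm).** There are constants $L>0$ and $\beta_1,\dots,\beta_n\ge0$ such that, for every sample, every $o\in\mathcal Z$ and every $T\subset[n]$,
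$$|f_T(o)|\le L,\qquad\text{and}\qquad |f_T(o)-f_{T\setminus\{i\}}(o)|\le\beta_{|T|}\quad\text{for all } i\in T .$$

This is Assumption 1 of APS, in the pointwise form used in their proofs (see Remark 4.1).

## 3 UPPER BOUND FOR THE BIAS CORRECTED K-FOLD

Burman's estimate is
$$\widehat{\mathcal R}^{corr}_{CV}=\frac1K\sum_{j=1}^K\widehat{\mathcal R}[\mathcal A(T_j),V_j]+\widehat{\mathcal R}[\mathcal A([n]),[n]]-\frac1K\sum_{j=1}^K\widehat{\mathcal R}[\mathcal A(T_j),[n]].\tag{3.1}$$
We denote its error by $Z=\widehat{\mathcal R}^{corr}_{CV}-\mathcal R[\mathcal A([n])]$.

**Theorem 3.1.** *Let Assumption 1 hold, let $b=\beta_n+\beta_{n_T}$ and let $\delta\in(0,1)$. With probability at least $1-2\delta$,*
$$|Z|\le 2b+\sqrt{\Big(12Lb+\frac{18L^2}{n}\Big)\log\frac1\delta}\;\le\;2b+(2nb+6L)\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{3.2}$$
*If $\beta_n\le2\beta_{n_T}$, in particular if $(\beta_t)$ is nonincreasing, then on the same event*
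$$|Z|\le2(\beta_n+\beta_{n_T})+3(4\beta_{n_T}n_T+2L)\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{3.3}$$

Theorem 5.1 of APS asserts (3.3) with probability $1-6\delta$.

*Sketch of proof.* Grouping the terms of (3.1) by observation gives $Z=\frac1n\sum_i\big(g_i(O_i)-Pg_i\big)$, where each $g_i$ is within $b$ of a function trained without $O_i$. Since $Z$ depends little on $O_i$, the weight $e^{\lambda Z}$ is almost uncorrelated with the $i$-th summand. This bounds the derivative of $\log\mathbb Ee^{\lambda Z}$, and Markov's inequality concludes. Appendix B.1 gives the complete proof. ∎

If $\beta_t\le C/t$, then $b\le3C/n$. Substituting in (3.2) gives Corollary 5.1 of APS, with $6C+6L$ in place of $12C+6L$.

**Corollary 3.1.** *Let Assumption 1 hold with $\beta_t\le C/t$ for all $t$. With probability at least $1-2\delta$,*
$$|Z|\le\frac{6C}{n}+6(C+L)\sqrt{\frac{\log(1/\delta)}{2n}}.$$

**Discussion.** The simplification has two sources. First, once the terms are grouped by observation, Burman's correction centers the average exactly, so there is one deviation to study instead of three. Second, the first bound in (3.2) depends so weakly on $b$ that the crudest sensitivity estimate suffices. We never count the training sets that contain a given observation, and the mean of $Z$ needs no separate treatment.

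The weak dependence on $b$ also widens the scope of the result. For fixed $L$ and $\delta$, the bound (3.3) vanishes only if $\beta_{n_T}=o(n^{-1/2})$. The first bound in (3.2) vanishes whenever $b\to0$ as $n\to\infty$.

## 4 COUNTER-EXAMPLES UNDER WEAKER READINGS OF THE ASSUMPTION

APS assume a decreasing sequence $(\beta_t)$ in their Fact 2.1, but do not repeat this in Theorem 5.1. Its proof (their Appendix C.3) replaces $n\beta_n$ by $n_T\beta_{n_T}$ in a tail bound, which requires $n\beta_n\le n_T\beta_{n_T}$. Either condition implies $\beta_n\le2\beta_{n_T}$, so Theorem 3.1 covers both. Some condition of this kind is necessary for (3.3), whatever the proof.

**Proposition 4.1.** *Let $K=2$, let $n$ be even and large enough, and let $\delta=n^{-6}$. There are a distribution, a loss and an algorithm satisfying Assumption 1 with $L=6$, $\beta_n=1$ and $\beta_{n_T}=0$ for which (3.3) fails with probability greater than $6\delta$.*

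The proof is in Appendix B.2. It plays no role in Theorem 3.1.

**Remark 4.1.** Definition 2.1 of APS requires stability with probability one, while their proofs apply it at every point, training points included. Stability at an independent test point alone is not enough. Indeed, let $P$ be uniform on $[0,1]$ and let $f_T$ be the indicator of $\{O_i:i\in T\}$. All $\beta_t$ vanish in that weaker sense, yet $Z=1/K$ almost surely for every $n$.

## 5 APPLICATION TO HYPER-PARAMETER SELECTION

Let $(\mathcal A^{(m)})_{m\in\mathcal M}$ be a finite family of algorithms. Let $\hat m$ minimize the estimate (3.1), and let $m^*$ minimize $\mathcal R[\mathcal A^{(m)}([n])]$. The next statement implies Proposition 6.1 of APS.

**Proposition 5.1.** *Suppose that every $\mathcal A^{(m)}$ satisfies Assumption 1 with the same $L$ and with $\beta_t\le C/t$. With probability at least $1-2\delta$,*
$$\mathcal R[\mathcal A^{(\hat m)}([n])]-\mathcal R[\mathcal A^{(m^*)}([n])]\le\frac{12C}{n}+12(C+L)\sqrt{\frac{\log(|\mathcal M|/\delta)}{2n}}.$$

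*Proof.* Let $Z_m$ be the error of the estimate for $\mathcal A^{(m)}$. By the choice of $\hat m$, the left side is at most $Z_{m^*}-Z_{\hat m}\le2\max_m|Z_m|$. Apply Corollary 3.1 at level $\delta/|\mathcal M|$ and take a union bound. ∎

## 6 CONCLUSION

The error of the corrected K-fold is a single centered average of stable functions, and one covariance inequality controls its tails. This recovers the main theorem of APS and extends consistency to every algorithm with bounded loss and vanishing uniform stability constants. We do not claim that the dependence on $b$ in (3.2) is optimal.

## A MAIN TOOL

**Lemma A.1.** *Let $U$ and $W$ be random variables such that $|U|\le B$ and $W$ lies in an interval of length $c$. For every $\lambda\ge0$,*
$$\mathbb E\big[(U-\mathbb EU)e^{\lambda W}\big]\le\tfrac12\lambda Bc\;\mathbb Ee^{\lambda W}.$$

*Proof.* Let $\mathbb E_s[X]=\mathbb E[Xe^{sW}]/\mathbb Ee^{sW}$. Under any law, a variable confined to an interval has standard deviation at most half its length. Differentiating and applying Cauchy–Schwarz therefore gives
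$$\frac{d}{ds}\mathbb E_s[U]=\mathbb E_s[UW]-\mathbb E_s[U]\,\mathbb E_s[W]\le B\cdot\frac c2 .$$
Hence $\mathbb E_\lambda[U]-\mathbb EU\le\lambda Bc/2$. Multiply by $\mathbb Ee^{\lambda W}$. ∎

## B DETAILED PROOFS

### B.1 Proof of Theorem 3.1

**One average.** For $i\in V_j$, put
$$g_i=f_{T_j}+f_{[n]}-\frac1K\sum_{k=1}^Kf_{T_k},\qquad\text{so that } |g_i|\le3L .$$
The folds have equal size, so (3.1) equals $\frac1n\sum_ig_i(O_i)$, and $\frac1n\sum_ig_i=f_{[n]}$. Therefore
$$Z=\frac1n\sum_{i=1}^ng_i(O_i)-Pf_{[n]}=\frac1n\sum_{i=1}^n\big(g_i(O_i)-Pg_i\big).\tag{B.1}$$

**Replacing an observation.** Changing $O_l$ leaves $f_{T\setminus\{l\}}$ intact, so it moves each function $f_T$ by at most $2\beta_{|T|}$. With the evaluation points held fixed, the first expression for $Z$ in (B.1) thus moves by at most $(2\beta_n+4\beta_{n_T})+2\beta_n=4b$. Changing the $l$-th evaluation point adds at most $6L/n$. So changing one observation moves $Z$ by at most
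$$c=4b+6L/n .$$

**Deleting an observation.** Define $u_i$ like $g_i$, with the index $i$ removed from every training set. The function $u_i$ does not depend on $O_i$, and $|u_i|\le3L$. The term $f_{T_j}$ is unchanged because $i\notin T_j$, so $|g_i-u_i|\le b$. The second expression in (B.1) gives
$$\Big|Z-\frac1n\sum_{i=1}^n\big(u_i(O_i)-Pu_i\big)\Big|\le2b.\tag{B.2}$$

**The tail.** Let $\lambda\ge0$. Conditionally on all observations except $O_i$, the variable $U=u_i(O_i)$ has mean $Pu_i$, and $W=Z$ lies in an interval of length $c$. Apply Lemma A.1 conditionally with $B=3L$, take expectations and average over $i$. By (B.2),
$$\frac{d}{d\lambda}\log\mathbb Ee^{\lambda Z}=\frac{\mathbb E[Ze^{\lambda Z}]}{\mathbb Ee^{\lambda Z}}\le2b+\tfrac32Lc\lambda .$$
Integrating from $0$ gives $\mathbb Ee^{\lambda(Z-2b)}\le e^{3Lc\lambda^2/4}$. For $t>0$, Markov's inequality with $\lambda=2t/(3Lc)$ yields
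$$\mathbb P(Z>2b+t)\le e^{-t^2/(3Lc)} .$$
The same holds for $-Z$, on replacing $\ell$ by $-\ell$. Take $t=\sqrt{3Lc\log(1/\delta)}$. Since
$$3Lc=12Lb+\frac{18L^2}{n}\le\frac{(2nb+6L)^2}{2n},$$
this proves (3.2). Finally, if $\beta_n\le2\beta_{n_T}$, then $b\le3\beta_{n_T}$. Together with $n\le2n_T$, this gives $2nb\le12\,n_T\beta_{n_T}$, and (3.3) follows. ∎

**Remark B.1 (An alternative ending).** A reader who prefers to quote McDiarmid (1998) can skip Lemma A.1 and the last step. That inequality says that if changing any one of $n$ independent arguments moves $Z$ by at most $c'$, then $|Z-\mathbb EZ|\le nc'\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-2\delta$. By (B.2), $|\mathbb EZ|\le2b$. One of the $K$ sets $T_j$ omits $l$, so the replacement step also holds with $c'=4\beta_n+4\frac{K-1}{K}\beta_{n_T}+6L/n$. If $\beta_n\le\beta_{n_T}$, then $nc'\le12n_T\beta_{n_T}+6L$. This gives (3.3), though not (3.2).

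### B.2 Proof of Proposition 4.1

The construction takes a maximum of ramps over many coordinates. Dewasurendra (2026) uses this device to obtain sharp lower tails for the generalization gap.

Let $q=2^{-n}\sum_{r=0}^5\binom nr\le(n+1)^52^{-n}$ and $d=\lceil1/(2q)\rceil$. Let $P$ be uniform on $\{0,1\}^d$, and let $N_k(T)$ count the indices $i\in T$ for which the $k$-th coordinate of $O_i$ is $0$. Take functions on $\mathcal Z$ as predictors, with $\ell(g,o)=g(o)$, and let the algorithm return
$$f_T(o)=\max_{k\le d}\,\big(6-N_k(T)\big)_+\,o_k\quad\text{if }|T|\ge n-1,\qquad f_T=0\quad\text{otherwise}.$$
A deletion changes each $N_k$ by at most $1$. So Assumption 1 holds with $L=6$, $\beta_n=1$, $\beta_{n-1}=6$, and $\beta_t=0$ for $t\le n-2$, which includes $t=n_T=n/2$.

Let $E$ be the event that $N_k([n])=0$ for one coordinate $k$, while all other counts are at least $6$. On $E$ we have $f_{[n]}(o)=6o_k$ and $f_{T_1}=f_{T_2}=0$, so $Z=6-3=3$. The counts are independent $\mathrm{Binomial}(n,1/2)$ variables and $(d-1)q\le1/2$. Hence
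$$\mathbb P(E)=d\,2^{-n}(1-q)^{d-1}\ge\frac{2^{-n}}{4q}\ge\frac1{4(n+1)^5}.$$
For large $n$ this exceeds $6\delta=6n^{-6}$, while the right side of (3.3) equals $2+36\sqrt{3\log(n)/n}<3$. ∎
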